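\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}[1][Proof]{\par\noindent\textsc{#1.}}{\qed\par\medskip}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\tn{|\!|\!|}

\title{Low discrepancy sequences on graphs with a logarithmic constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The mean of a function on a large graph is usually estimated by averaging its values along a sequence of vertices.
For a non-negative, positive semi-definite kernel $G$ on the graph, Cloninger and Mhaskar stated an error bound of order $\tn G\tn/n$ for the first $n$ Leja points, where $\tn G\tn$ is the largest row sum.
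We prove that there is a sequence which satisfies, for every $n$, both their bound and a bound of order $(M/n)\sqrt{\log(2\rho\tn G\tn/M)}$.
Here $M$ is the largest diagonal entry, and $\rho$ is at most the largest ratio between the masses of adjacent vertices.
The size of the graph does not enter, and the logarithmic factor is best possible already for the uniform measure.
A similar theorem holds for all symmetric matrices and all positive probability measures.
We also show by an example that Leja points need not satisfy the bound stated for them.
\end{abstract}

\section{Introduction}

Surveys on social networks, readings from sensor arrays, and loss functions in graph based learning all lead to weighted means over the vertices of a graph.
When function values are expensive, one visits the vertices one at a time and reports the running average.
The number of samples is often not known in advance, so the same sequence should be accurate wherever it is stopped.
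The guarantee should also depend on the local structure of the graph and not on its size.

Let $\XX$ be the set of $N$ vertices, $\nu^*$ be a probability measure on $\XX$, and $G$ be a symmetric matrix indexed by $\XX\times\XX$.
The discrepancy of a sequence $\{a_k\}_{k=0}^\infty$ of vertices is
\begin{equation}\label{disc}
\Delta_n=\max_{x\in\XX}\left|\sum_{k=0}^{n-1}G(x,a_k)-n\sum_{y\in\XX}G(x,y)\nu^*(y)\right|.
\end{equation}
Thus $\Delta_n/n$ is the worst integration error over all $f=Gw$ with $\|w\|_1\le1$.
The main theorem of Cloninger and Mhaskar \cite[Theorem~2.1]{CM} asserts that
\begin{equation}\label{cmbound}
\frac{\Delta_n}{n}\le\frac{3\tn G\tn}{n+1},\qquad \tn G\tn=\max_{x}\sum_y|G(x,y)|,
\end{equation}
for Leja sequences, when $G$ is non-negative and conditionally positive semi-definite, and $\nu^*$ is an equilibrium measure with full support.

If the rows of $G$ have about $k$ entries of unit size, then \eqref{cmbound} gives $\Delta_n=O(k)$.
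Our aim is to replace $k$ by $\sqrt{\log k}$, which is the correct order.
We do so whenever the masses of adjacent vertices differ by at most a fixed power of $k$, as a consequence of an estimate which holds for all measures.

\subsection{Related work}\label{related}

Quadrature on graphs is studied by spectral methods in \cite{LS,Brown}.
The greedy rule defining Leja points is known in machine learning as herding \cite{CWS}, and Harvey and Samadi \cite{HS} observed that better sequences can be obtained from discrepancy theory.
The strongest earlier estimates for \eqref{disc} which we know come from that theory.
To describe them, let $\Lambda$ be the largest Euclidean norm of a column of $G$, and $\gamma$ be its factorization norm (Section~\ref{notation}).
One has $\gamma\le\Lambda\le\tn G\tn$.
In the situation described above, these are of order $1$, $\sqrt k$, and $k$ respectively.

Tijdeman \cite{Tij} proved that for every probability vector $\pi$ on a finite set, there is an infinite sequence in which the number $z_n(y)$ of occurrences of $y$ among the first $n$ terms satisfies
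\begin{equation}\label{tij}
|z_n(y)-n\pi(y)|<1\qquad\text{for all } y \text{ and } n.
\end{equation}
This gives $\Delta_n\le\tn G\tn$.
By standard transference arguments, the theorems of Banaszczyk \cite{Ban98,Ban12} give bounds of order
\begin{equation}\label{banbound}
\gamma\sqrt{\log(2Nn)}.
\end{equation}
Estimates of this type underlie kernel coresets and kernel thinning \cite{PT,DM}.
They grow with both $N$ and $n$.

Guo, Fang, and Lu \cite{GFL}, building on work of Smirnov and Vershynin \cite{SV}, recently proved the Koml\'os conjecture: vectors in the Euclidean unit ball have a signed sum whose maximum norm is bounded by an absolute constant.
An elementary proof is due to Karingula and Lovett \cite{KL}.
It follows that for each $n$ there are $n$ points with discrepancy $O(\Lambda)$, but the points change with $n$.
To obtain a sequence by signing, one needs to control all partial sums, and Kintali \cite{Kin} showed that the Koml\'os bound fails for these.
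For $m$ vectors, the best known bound on the partial sums is Banaszczyk's $O(\sqrt{\log m})$; see \cite[Section~1]{KL}.

The work closest in method to ours is the Euclidean Steinitz theorem of OpenAI \cite{OAI}, which bounds all signed partial sums of unit vectors in $\RR^d$ by $O(\sqrt d)$ in the Euclidean norm.
For \eqref{disc}, it gives a bound of order $\gamma\sqrt{\operatorname{rank}G}$.
This is useful for kernels of very low rank, but the rank of a graph kernel typically grows with $N$.
We borrow the feedback construction of that paper.
The new ingredient is an estimate for partial sums in the maximum norm which involves neither the dimension nor the number of vectors (Theorem~\ref{signs}).

\subsection{Motivating example}\label{motivation}

A Leja sequence starts at any vertex $a_0$, and takes $a_n$ to be a minimizer of $\sum_{k<n}G(\cdot,a_k)$.
The following example explains why we use other sequences: the bound \eqref{cmbound} can fail for Leja points.

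Let $m\ge2$ be an integer, $h=1/m$, $\XX=\{1,2,3,4\}$, and
$$
v_1=(2,h),\quad v_2=(-2,h),\quad v_3=(1,1),\quad v_4=(0,-h),\qquad G(x,y)=4+\langle v_x,v_y\rangle.
$$
Then $G$ is non-negative and positive semi-definite, and $\tn G\tn\le19$.
Let $\nu^*$ be proportional to $(1,1+h,2h,4+h)$.
Since $\sum_x\nu^*(x)v_x=0$, we have $G\nu^*\equiv4$, and $\nu^*$ minimizes $\nu^\intercal G\nu$ among probability measures.
So the hypotheses of \cite[Theorem~2.1]{CM} hold.

Take $a_0=3$ and write $w_n=\sum_{k<n}v_{a_k}$, so that $a_n$ minimizes $\langle v_x,w_n\rangle$.
Suppose that $w_n=(\pm1,y)$ with $1\le y<m$.
One of $v_1,v_2$ gives the value $-2+hy<-1$, while the other three vectors give values greater than $-1$.
Hence $w_{n+1}=(\mp1,y+h)$.
For $n=m(m-1)+1$, we arrive at $w_n=(1,m)$, and
$$
\Delta_n\ge\langle v_3,w_n\rangle=m+1>\sqrt n.
$$
This contradicts \eqref{cmbound} when $m\ge56$.
The proof in \cite{CM} bounds $\sum_{k<n}G(x,a_k)$ by a multiple of $\tn G\tn$, which is not valid when points are repeated.
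The energy estimate \cite[Theorem~5.1]{CM} is not affected.
It implies $\Delta_n\le\sqrt n\max_xG(x,x)$, and the example shows that this is the true worst case order for Leja points.

\subsection{Outline of the paper}

The main theorem and a matching lower bound are stated in Section~\ref{main}.
Section~\ref{constructions} contains the three constructions from which the sequence is assembled.
Two applications are given in Section~\ref{examples}, and all proofs are in Section~\ref{proofs}.

\section{Main theorem}\label{main}

Section~\ref{notation} introduces the parameters in our estimate, and Section~\ref{potential} evaluates one of them in the setting of \cite{CM}.
The results are in Section~\ref{sequences}.

\subsection{Notation}\label{notation}

Functions and measures on a finite set are identified with vectors, and $e_y$ denotes the coordinate vector at $y$.
As in \cite{CM}, $\mathcal P_+$ is the set of probability measures on $\XX$ with full support, $M(G)=\max_x|G(x,x)|$, and for $f$ in the range of $G$, $\mathcal D_G(f)$ is a solution of $Gw=f$ with the least $\ell^1$ norm.
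The letter $c$ stands for positive absolute constants, which may differ at each occurrence.

For a real matrix $A$, let $\Lambda(A)$ be the largest Euclidean norm of a row or a column of $A$.
The factorization norm (see, e.g., \cite{MNT}) is
$$
\gamma(A)=\min\left\{\max_x\|p_x\|_2\,\max_y\|q_y\|_2\ :\ A(x,y)=\langle p_x,q_y\rangle\text{ for all }x,y\right\},
$$
where the vectors lie in a Euclidean space of any dimension.
It is at least $\max|A(x,y)|$.
Taking $p_x=e_x$ shows that it is at most the largest Euclidean norm of a column.
For a symmetric matrix $G\ne0$, we write
\begin{equation}\label{lambda}
\gamma=\gamma(G),\qquad \lambda=\Lambda(G)/\gamma,\qquad\text{so that}\qquad 1\le\lambda\le\min\left(\sqrt N,\ \tn G\tn/\gamma\right).
\end{equation}

\begin{definition}\label{rhodef}
The \textbf{local ratio} of $\nu^*\in\mathcal P_+$ with respect to $G$ is the least $\rho\ge1$ for which the sets $U_x=\{y: \rho^{-1}\le\nu^*(y)/\nu^*(x)\le\rho\}$ satisfy
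\begin{equation}\label{rho}
\sum_{y\notin U_x}|G(x,y)|\le\gamma,\qquad x\in\XX.
\end{equation}
\end{definition}

Clearly, $\rho\le\max\{\nu^*(y)/\nu^*(x):G(x,y)\ne0\}$.
In particular, $\rho=1$ for the uniform measure.

\subsection{Potential theory}\label{potential}

A positive semi-definite matrix $G$ is a Gram matrix, and therefore $\gamma(G)=M(G)$.
This covers the setting of \cite{CM}, where $G$ has non-negative entries, $v^\intercal Gv\ge0$ whenever $\sum_x v(x)=0$, and $\nu^*\in\mathcal P_+$ is an equilibrium measure, i.e., minimizes $\nu^\intercal G\nu$ among probability measures.
Indeed, by Frostman's theorem \cite[Lemma~2.1]{CM}, $G\nu^*$ is then a constant $\Gamma\ge0$.
Any vector can be written as $v=v_0+t\nu^*$ with $\sum_xv_0(x)=0$, and then $v^\intercal Gv=v_0^\intercal Gv_0+t^2\Gamma\ge0$.

\subsection{Low discrepancy sequences}\label{sequences}

\begin{theorem}\label{maintheo}
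Let $G\ne0$ be any symmetric matrix, $\nu^*\in\mathcal P_+$, and $\gamma,\lambda,\rho$ be as above.
There is a sequence $\{a_k\}_{k=0}^\infty$ in $\XX$ such that for every $n\ge1$ and every $f$ in the range of $G$,
\begin{equation}\label{mainest}
\left|\int_\XX f\,d\nu^*-\frac1n\sum_{k=0}^{n-1}f(a_k)\right|
\le\min\left\{\frac{3\tn G\tn}{n+1},\ \frac{c\,\gamma}{n}\sqrt{\log\bigl(2\lambda\min(n,\rho)\bigr)}\right\}\|\mathcal D_G(f)\|_1.
\end{equation}
If $n$ is a power of $2$, then $\min(n,\rho)$ may be replaced by $1$.
\end{theorem}

In view of \eqref{lambda} and Section~\ref{potential}, this has the following consequence.

\begin{cor}\label{maincor}
If $G$ is positive semi-definite, in particular under the hypotheses of {\rm\cite[Theorem~2.1]{CM}}, then the sequence of Theorem~\ref{maintheo} satisfies
\begin{equation}\label{corest}
\sup_{n\ge1}\Delta_n\le c\,M(G)\sqrt{\log\frac{2\rho\tn G\tn}{M(G)}}.
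\end{equation}
\end{cor}

The order of \eqref{corest} cannot be improved, even if $\rho=1$ and only large $n$ are considered.

\begin{theorem}\label{lower}
There are non-negative, positive definite matrices $G$ with $M(G)=3$ and $\tn G\tn$ arbitrarily large, whose equilibrium measure $\nu^*$ is uniform, and for which every sequence in $\XX$ satisfies
$$
\limsup_{n\to\infty}\Delta_n\ge\frac16\sqrt{\log\tn G\tn}.
$$
\end{theorem}

\begin{rem}{\rm
Since $\lambda\le\sqrt N$, the estimate \eqref{mainest} is never worse than \eqref{banbound}, apart from the constant.
Also, $\gamma\sqrt{\log 2\lambda}\le\Lambda(G)$.
So, for bounded $\rho$, a single sequence attains for all $n$ the bound which the Koml\'os theorem gives for each $n$ separately, and improves it by the factor $\lambda/\sqrt{\log2\lambda}$.
}\end{rem}

\begin{rem}{\rm
Theorem~\ref{maintheo} is an existence theorem.
We do not claim an efficient algorithm, and the constant $c$ produced by the proof is large.
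We do not know whether $\rho$ can be omitted for all $n$.
If $\log\min(n,\rho)$ is as large as $(\tn G\tn/\gamma)^2$ and $n$ is not a power of $2$, then \eqref{mainest} has only the order of \eqref{cmbound}.
}\end{rem}

The main step in the proof is to choose signs subject to many linear constraints.
In the argument leading to \eqref{banbound}, a Gaussian vector has to satisfy all the constraints, and the logarithm comes from a union bound.
The method of \cite{GFL} asks instead for a density which changes little under a shift of any one coordinate.
We obtain such a density by cutting off a Gaussian at each constraint.
The cost of a constraint for a given coordinate is its Gaussian tail probability times the square of its coefficient at that coordinate.
Consequently, the union bound only has to be taken over one column at a time.

\section{Constructions}\label{constructions}

We first choose signs, then use the signs to round a measure to a multiset, and finally put a multiset in order.

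\subsection{Signs}

\begin{theorem}\label{signs}
Let $A$ be a real matrix with columns $A_1,\dots,A_m$, and suppose that $\gamma(A)\le\alpha$ and $\Lambda(A)\le\alpha L$, where $\alpha>0$, $L\ge1$.
Then there is $\epsilon\in\{-1,1\}^m$ such that
$$
\max_{1\le k\le m}\Bigl\|\sum_{j=1}^k\epsilon_jA_j\Bigr\|_\infty\le c\,\alpha\sqrt{\log 2L}.
$$
\end{theorem}

\begin{rem}{\rm
If the columns have Euclidean norm at most $1$ and the rows have Euclidean norm at most $R$, the bound is $c\sqrt{\log(2+R)}$.
One can always take $R=\sqrt m$, which recovers Banaszczyk's bound.
Taking $R=1$ shows that the Koml\'os bound does extend to partial sums when the rows are bounded as well as the columns.
By \cite{Kin}, some dependence on $R$ is necessary.
}\end{rem}

\subsection{Rounding}

The next lemma follows from Theorem~\ref{signs} by the binary rounding method of Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.

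\begin{lemma}\label{rounding}
Let $A,\alpha,L$ be as in Theorem~\ref{signs}, and $\xi$ be a vector of dyadic rationals.
There is an integer vector $z$ with
$$
\|z-\xi\|_\infty<1,\qquad \|A(z-\xi)\|_\infty\le c\,\alpha\sqrt{\log2L}.
$$
If $\sum_y\xi(y)$ is an integer, we may require also that $\sum_yz(y)=\sum_y\xi(y)$.
\end{lemma}

\subsection{Ordering}

A \emph{listing} of a non-negative integer vector $\mu\ne0$ on $\XX$ is a finite sequence in which each $y$ occurs $\mu(y)$ times.
Its \emph{counting vectors} $\zeta_k$, $0\le k\le\|\mu\|_1$, record the number of occurrences among the first $k$ terms.

\begin{lemma}\label{ordering}
Let $b\ge1$ be a power of $2$, $r\ge2$, and suppose that all non-zero entries of $\mu$ lie in $[b,rb]$.
Then $\mu$ has a listing for which the vectors $d_k=\zeta_k-k\mu/\|\mu\|_1$ satisfy
$$
\max\left(\gamma^{-1}\|Gd_k\|_\infty,\ \|d_k\|_\infty\right)\le c\sqrt{\log(2\lambda r)},\qquad 0\le k\le\|\mu\|_1.
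$$
\end{lemma}

To build the sequence in Theorem~\ref{maintheo}, we use Lemma~\ref{rounding} to find nested multisets of sizes $1,2,4,\dots$.
The difference of two consecutive multisets is split into groups with comparable multiplicities.
Each group is listed by Lemma~\ref{ordering}, and the lists are interleaved by means of \eqref{tij}.

\section{Examples}\label{examples}

In both examples, $\nu^*$ is the uniform measure.

\begin{example}{\rm
Let $B$ be the adjacency matrix of any $k$-regular graph.
For $G=B$, we have $\Lambda(G)=\sqrt k$.
So there is a sequence whose first $n$ terms visit every neighborhood $nk/N+O(\sqrt k)$ times, for every $n$.
The two step matrix $G=B^2$ satisfies the hypotheses of \cite{CM}, with $M(G)=k$ and $\tn G\tn=k^2$.
Corollary~\ref{maincor} replaces the bound $3k^2$ for $\Delta_n$ by $ck\sqrt{\log2k}$.
}\end{example}

\begin{example}{\rm
Let $\XX$ be any finite subset of $\mathbb Z^q$, $h\ge1$, and $G(x,y)=\exp(-\|x-y\|_2^2/h^2)$.
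Then $G$ is positive definite, $M(G)=1$, and $\tn G\tn\le(1+h\sqrt\pi)^q\le(3h)^q$.
Hence $\Delta_n\le c\sqrt{q\log3h}$ for all $n$, whereas $\tn G\tn$ grows like $h^q$ when $\XX$ is a large box.
}\end{example}

\section{Proofs}\label{proofs}

Our first lemma is essentially known.
Signs with adaptive shifts appear in \cite{OAI}; see also \cite[Lemma~2.12]{Hol}.
We include a proof of the form which we need, following the splitting argument of \cite{KL}.

\begin{lemma}\label{split}
Let $F$ be a probability density on $\RR^m$ with finite first moment and mean $0$, such that
\begin{equation}\label{shift}
\int|F(\cdot+6e_j)-F|\le1/3
\end{equation}
for $j=1,\dots,m$.
Let $s_j:\RR^{j-1}\to[-1/2,1/2]$ be arbitrary functions.
Then the convex hull of $\{F>0\}$ contains a point $g$ such that for $j=1,\dots,m$,
\begin{equation}\label{pm}
g_j-s_j(g_1,\dots,g_{j-1})\in\{-1,1\}.
\end{equation}
\end{lemma}

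\begin{proof}
We prove the following statement by induction on $k=0,\dots,m$, for all $l\ge0$ at once.
Let $F$ be a probability density on $\RR^m\times\{0,1\}^l\subset\RR^{m+l}$ with mean $(0,\beta)$, which satisfies \eqref{shift} for $j\le k$.
Then the convex hull of $\{F>0\}$ contains a point $(g_1,\dots,g_k,0,\dots,0,\beta)$ which satisfies \eqref{pm} for $j\le k$.

For $k=0$, this is the fact that a probability measure carried by a convex subset of a Euclidean space has its mean in that set.
For $k\ge1$, define a density on $\RR^m\times\{0,1\}^{l+1}$ by
$$
F^*(z,0)=\tfrac12\max\{F(z+3e_k),F(z-3e_k)\},\qquad F^*(z,1)=\tfrac12\min\{F(z+3e_k),F(z-3e_k)\}.
$$
Its mean is $(0,\beta,\theta)$, where
$$
\theta=\tfrac12-\tfrac14\int|F(\cdot+6e_k)-F|\ge5/12.
$$
Sorting two pairs of numbers does not increase the $\ell^1$ distance between them, so $F^*$ satisfies \eqref{shift} for $j\le k-1$.
By induction, there is $z=(g_1,\dots,g_{k-1},0,\dots,0,\beta)$, satisfying \eqref{pm} for $j<k$, such that $(z,\theta)$ is a convex combination of points of $\{F^*>0\}$.

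In this combination, the points $(z',1)$ have total weight $\theta$, and for each of them, $F$ is positive at both $z'\pm3e_k$.
For each point $(z',0)$, $F$ is positive at one of $z'\pm 3e_k$ at least.
Hence there is $t_0$, with $|t_0|\le3(1-\theta)\le7/4$, such that $z+te_k$ lies in the convex hull of $\{F>0\}$ whenever $|t-t_0|\le3\theta$.
Let $s=s_k(g_1,\dots,g_{k-1})$.
Since $|t_0-s|\le9/4$, one of $s\pm1$ is within $5/4\le3\theta$ of $t_0$.
We take this number as $g_k$.
\end{proof}

The use of Fisher information to verify conditions like \eqref{shift} comes from \cite{SV,GFL}.
The next lemma should be compared with the slab estimate in \cite{OAI}; the essential difference is the exponential factor.

\begin{lemma}\label{density}
Let $\{\xi_i\}$ be a finite family of non-zero vectors in $\RR^m$, and $\sigma>0$.
There is an even $C^1$ probability density $F$, with finite first moment, such that $\{F>0\}=\{g:|\langle\xi_i,g\rangle|<1\text{ for all }i\}$ and
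\begin{equation}\label{fisher}
\left(\int|\partial_jF|\right)^2\le\frac1{\sigma^2}+40\sum_i\xi_i(j)^2\exp\left(-\frac{1}{11\sigma^2\|\xi_i\|_2^2}\right),\qquad j=1,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(u)=1$ for $|u|\le1/2$, $\chi(u)=\sin^2\pi u$ for $1/2\le|u|\le1$, and $\chi(u)=0$ otherwise.
Then $\chi$ is even and log-concave, and $\chi'$ is Lipschitz.
With $\phi=-\log\chi$, we have $\phi''=0$ for $|u|<1/2$ and $\chi\phi''=2\pi^2$ for $1/2<|u|<1$.
Let $F$ be the probability density proportional to
$$
\exp\left(-\|g\|_2^2/(2\sigma^2)\right)\prod_i\chi(\langle\xi_i,g\rangle).
$$
The function $\partial_jF$ is Lipschitz, and both it and its derivatives have Gaussian decay.
So $\int\partial_j^2F=0$.
Almost everywhere on $\{F>0\}$,
$$
\partial_j^2F=\frac{(\partial_jF)^2}{F}-F\cdot\Bigl(\sigma^{-2}+\sum_i\xi_i(j)^2\phi''(\langle\xi_i,g\rangle)\Bigr),
$$
while $\partial_j^2F=0$ almost everywhere else.
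Therefore, by the Schwarz inequality,
\begin{equation}\label{fisher2}
\left(\int|\partial_jF|\right)^2\le\int_{\{F>0\}}\frac{(\partial_jF)^2}{F}=\sigma^{-2}+\sum_i\xi_i(j)^2\,\mathbb E_F\,\phi''(\langle\xi_i,g\rangle).
\end{equation}

Fix $i$, and let $\tau=\sigma\|\xi_i\|_2$.
Under $F$, the variable $u=\langle\xi_i,g\rangle$ has a density proportional to $e^{-u^2/(2\tau^2)}\chi(u)h(u)$, where $h(u)$ is obtained by integrating the remaining factors over the directions orthogonal to $\xi_i$.
The function $h$ is even, and it is log-concave because marginals of log-concave functions are log-concave \cite{Pre}.
Hence $h$ is non-increasing on $[0,\infty)$.
If $h(1/2)=0$, then $\mathbb E_F\,\phi''(u)=0$.
Otherwise,
$$
\mathbb E_F\,\phi''(u)\le\frac{2\pi^2\int_{1/2}^1e^{-u^2/(2\tau^2)}h(u)\,du}{\int_0^{1/4}e^{-u^2/(2\tau^2)}h(u)\,du}
\le\frac{\pi^2e^{-1/(8\tau^2)}h(1/2)}{\frac14e^{-1/(32\tau^2)}h(1/2)}\le40\,e^{-1/(11\tau^2)}.
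$$
Substituting in \eqref{fisher2}, we obtain \eqref{fisher}.
\end{proof}

We can now state the column by column union bound.
Let $q_1,\dots,q_m$ lie in the unit ball of a Euclidean space.
We call a vector in $\RR^m$ \emph{admissible} if it belongs to the convex hull of the Euclidean unit ball of $\RR^m$ and the vectors
$$
(\langle p,q_1\rangle,\dots,\langle p,q_k\rangle,0,\dots,0),\qquad \|p\|_2\le1,\quad 0\le k\le m.
$$

\begin{theorem}\label{local}
Let $\{b_i\}$ be a finite family of admissible vectors, and let $w_i\in(0,1/e]$ satisfy
\begin{equation}\label{weights}
\sum_iw_i\,b_i(j)^2\le1,\qquad j=1,\dots,m.
\end{equation}
Then there is $\epsilon\in\{-1,1\}^m$ with $|\langle b_i,\epsilon\rangle|\le c\sqrt{\log(1/w_i)}$ for all $i$.
\end{theorem}

The recursion \eqref{filter} below is a Gaussian form of the self-balancing walk of Alweiss, Liu, and Sawhney \cite{ALS}.
Its combination with adaptive shifts, including the telescoping bound on the shifts and their truncation, is taken from \cite{OAI}.
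We enlarge the state so that it also carries the weighted constraints.
\medskip

\begin{proof}
Let $\sigma=32$, $\eta=1/500$, and
$$
u_j=\eta\left(q_j,\ e_j,\ (\sqrt{w_i}\,b_i(j))_i\right),
$$
a vector in an orthogonal sum of three Euclidean spaces.
By \eqref{weights}, $\|u_j\|_2^2\le3\eta^2\le1$.
We define linear functions of $g\in\RR^m$ by $W_0=0$ and
\begin{equation}\label{filter}
s_j=\langle u_j,W_{j-1}\rangle,\qquad t_j=g_j-s_j,\qquad W_j=W_{j-1}+t_ju_j,\qquad j=1,\dots,m.
\end{equation}
Note that $s_j$ depends only on $g_1,\dots,g_{j-1}$.
Let $\ell_i(g)=\langle b_i,t\rangle$, where $t=(t_1,\dots,t_m)$.

We first estimate the norm of the functional $\ell_i$, which equals its standard deviation when $g$ is a standard Gaussian vector.
We have $W_j=(I-u_ju_j^\intercal)W_{j-1}+g_ju_j$, and
$$
(I-u_ju_j^\intercal)^2+u_ju_j^\intercal=I-(1-\|u_j\|_2^2)u_ju_j^\intercal\preceq I.
$$
By induction, the covariance matrix of each $W_j$ is $\preceq I$.
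Now,
$$
\eta\sum_{j\le k}\langle p,q_j\rangle t_j=\langle(p,0,0),W_k\rangle,\qquad \eta\langle b,t\rangle=\langle(0,b,0),W_m\rangle.
$$
These have standard deviation at most $1$ if $\|p\|_2\le1$ and $\|b\|_2\le1$.
By convexity,
\begin{equation}\label{ellnorm}
\|\ell_i\|_2\le1/\eta.
\end{equation}

Next, let $g=e_k$.
Then $s_j=0$ for $j\le k$, and $W_k=u_k$.
For $j>k$,
$$
\|W_j\|_2^2=\|W_{j-1}\|_2^2-(2-\|u_j\|_2^2)s_j^2\le\|W_{j-1}\|_2^2-s_j^2.
$$
So $\|W_m\|_2^2+\sum_js_j^2\le3\eta^2$.
The third component of $W_m$ is $\eta(\sqrt{w_i}\,\ell_i(e_k))_i$.
Hence
\begin{equation}\label{columns}
\sum_js_j(e_k)^2\le3\eta^2,\qquad\sum_iw_i\,\ell_i(e_k)^2\le3.
\end{equation}

Let $\theta_i=(\sigma/\eta)\sqrt{11\log(1/w_i)}$.
We apply Lemma~\ref{density} to the non-zero functionals among $2s_j$ and $\ell_i/\theta_i$.
For $2s_j$, we bound the exponential in \eqref{fisher} by $1$.
For $\ell_i/\theta_i$, it is at most $w_i$, by \eqref{ellnorm}.
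Using \eqref{columns}, we get for every $k$,
$$
\left(\int|\partial_kF|\right)^2\le\frac1{\sigma^2}+480\eta^2+\frac{120\eta^2}{11\sigma^2}\le\frac1{1024}+\frac{481}{250000}<\frac1{18^2}.
$$
Thus $F$ satisfies \eqref{shift}.
We apply Lemma~\ref{split} with the functions $s_j$ truncated to $[-1/2,1/2]$.
The set $\{F>0\}$ is convex, so it contains the resulting point $g$.
Therefore $|s_j(g)|<1/2$, no truncation takes place at $g$, and $\epsilon=t(g)$ belongs to $\{-1,1\}^m$.
Finally, $|\langle b_i,\epsilon\rangle|=|\ell_i(g)|<\theta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{signs}]
We may assume that $\alpha=1$, that $L$ is an integer, and that $A(x,j)=\langle p_x,q_j\rangle$ with $\|p_x\|_2,\|q_j\|_2\le1$.
For each row $x$, let $J_{x,1},\dots,J_{x,m}$ be consecutive intervals, starting at $0$, with lengths $|J_{x,j}|=A(x,j)^2$.
They are contained in $[0,L^2]$.
For an interval $I$, define $b_{x,I}\in\RR^m$ by
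$$
b_{x,I}(j)=A(x,j)\frac{|I\cap J_{x,j}|}{|J_{x,j}|},
$$
with the value $0$ if $A(x,j)=0$.
This vector is additive in $I$, and
\begin{equation}\label{bI}
b_{x,I}(j)^2\le|I\cap J_{x,j}|,\qquad\|b_{x,I}\|_2^2\le|I|.
\end{equation}
Every truncated row $(A(x,1),\dots,A(x,k),0,\dots,0)$ equals $b_{x,[0,s]}$ for some $s\in[0,L^2]$.
Conversely, every $b_{x,[0,s]}$ is a convex combination of truncated rows, and so is admissible.

Choose $l_0\ge1$ with $2^{l_0}\ge m$.
We apply Theorem~\ref{local} to the following admissible vectors, for all rows $x$:
\begin{itemize}
\item $b_{x,[0,s]}$ for $s=1,\dots,L^2$, with weight $1/(4L^4)$;
\item $2^{l/2}b_{x,I}$ for the dyadic intervals $I\subset[0,L^2]$ of length $2^{-l}$, $1\le l\le l_0$, with weight $4^{-l}/(4L^4)$.
\end{itemize}
By \eqref{bI} and $\sum_xA(x,j)^2\le L^2$, the sum in \eqref{weights} is at most
$$
\frac{L^2\cdot L^2}{4L^4}+\sum_{l\ge1}\frac{2^l\,4^{-l}L^2}{4L^4}\le\frac12.
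$$
Let $\epsilon$ be the signs so obtained.
Any interval $[0,s]\subset[0,L^2]$ splits into $[0,\lfloor s\rfloor]$, at most one dyadic interval of each length $2^{-l}$, $1\le l\le l_0$, and a remainder $I'$ with $|I'|\le2^{-l_0}$.
By \eqref{bI}, $|\langle b_{x,I'},\epsilon\rangle|\le\sqrt{m|I'|}\le1$.
Hence
$$
|\langle b_{x,[0,s]},\epsilon\rangle|\le1+c\sum_{l\ge0}2^{-l/2}\sqrt{\log(4^{l+1}L^4)}\le c\sqrt{\log2L}.
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rounding}]
Suppose that $2^l\xi$ is an integer vector, with $l\ge1$.
Divide the indices at which it is odd into pairs and at most one singleton.
There is no singleton if $\sum_y\xi(y)$ is an integer.
Let $v_j=e_y-e_{y'}$ for a pair $\{y,y'\}$, and $v_j=e_y$ for a singleton $\{y\}$.
The matrix $A'$ with columns $Av_j$ satisfies $\gamma(A')\le2\alpha$ and $\Lambda(A')\le2\alpha L$.
With the signs given by Theorem~\ref{signs} for $A'$, let $\xi'=\xi+2^{-l}\sum_j\epsilon_jv_j$.
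Then $2^{l-1}\xi'$ is an integer vector,
$$
\|\xi'-\xi\|_\infty\le2^{-l},\qquad\|A(\xi'-\xi)\|_\infty\le c\,2^{-l}\alpha\sqrt{\log2L},
$$
and the sum of the coordinates is unchanged if it was an integer.
We repeat this with $l-1,\dots,1$ in place of $l$, and add the estimates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ordering}]
Let $H$ be the $2N\times N$ matrix formed by placing $G/\gamma$ above the identity matrix.
Then $\gamma(H)\le\sqrt2$, the rows of $H$ have norm at most $\lambda$, and its columns have norm at most $\sqrt2\lambda$.
Let $Y$ be the support of $\mu$, and $A$ be the matrix with columns $A_y=He_y-H\mu/\|\mu\|_1$, $y\in Y$.
Then $A\mu=0$, and we have to bound $Hd_k=A\zeta_k$.

Since $H\mu/\|\mu\|_1$ is a convex combination of columns of $H$, we have $\gamma(A)\le3$ and $\|A_y\|_2\le3\lambda$.
Subtracting the mean does not increase a second moment, so that for each row $x$,
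\begin{equation}\label{rows}
b\sum_{y\in Y}A(x,y)^2\le\sum_{y\in Y}\mu(y)A(x,y)^2\le\sum_{y\in Y}\mu(y)H(x,y)^2\le rb\lambda^2.
\end{equation}
In this proof only, let $E=c\sqrt{\log(2\lambda r)}$ be a common bound in Theorem~\ref{signs} and Lemma~\ref{rounding} for $\alpha=3$, $L=\lambda r$.
For $i=0,\dots,b$, we round $i\mu/b$ to an integer vector $z_i$ on $Y$ by Lemma~\ref{rounding}.
Then $z_0=0$, $z_b=\mu$, and $\|Az_i\|_\infty\le E$.
Since $1\le\mu/b\le r$ on $Y$, the entries of $z_{i+1}-z_i$ are integers greater than $-1$ and less than $r+2\le2r$.

We now use Chobanyan's rearrangement argument \cite{Cho}.
Fix $i$ with $z_{i+1}\ne z_i$.
Among the listings $y_1,y_2,\dots$ of $z_{i+1}-z_i$, choose one which minimizes $\beta=\max_k\|S_k\|_\infty$, where $S_k=\sum_{j\le k}A_{y_j}$.
The full sum $S=A(z_{i+1}-z_i)$ satisfies $\|S\|_\infty\le2E$.
By \eqref{rows}, the matrix with columns $A_{y_j}$ has rows of norm at most $\sqrt2\,r\lambda$.
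So Theorem~\ref{signs} gives signs for which $S_k'=\sum_{j\le k}\epsilon_jA_{y_j}$ satisfies $\|S_k'\|_\infty\le E$ for all $k$.
List the terms with positive sign in their present order, followed by those with negative sign in reverse order.
Each partial sum of the new listing has the form $(S_k+S_k')/2$ or $S-(S_k-S_k')/2$.
By minimality, $\beta\le2E+(\beta+E)/2$; that is, $\beta\le5E$.

Concatenating the minimizing listings for $i=0,\dots,b-1$, we obtain a listing of $\mu$ with $\|A\zeta_k\|_\infty\le6E$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
If $f=Gw$, then the left hand side of \eqref{mainest} is at most $\Delta_n\|w\|_1/n$, because $G$ is symmetric.
So it suffices to estimate $\Delta_n$.

\emph{Step 1: nested multisets.}
Let $E_0=c\gamma\sqrt{\log2\lambda}$ be the bound in Lemma~\ref{rounding} for $A=G$.
We claim that there are non-negative integer vectors $z_0,z_1,\dots$ such that for all $l\ge0$,
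\begin{equation}\label{chain}
\|z_l\|_1=2^l,\qquad\|z_l-2^l\nu^*\|_\infty\le1,\qquad\|z_l-z_{l+1}/2\|_\infty\le1/2,\qquad\|G(z_l-z_{l+1}/2)\|_\infty\le E_0.
\end{equation}
Given $J$, choose any $z_J$ with the first two properties.
For $l=J-1,\dots,0$, obtain $z_l$ by applying Lemma~\ref{rounding} to $z_{l+1}/2$.
The third property holds because $z_{l+1}$ is an integer vector, and the second then follows from the triangle inequality.
Thus there are arbitrarily long finite chains.
There are only finitely many possibilities for each $z_l$, so K\"onig's lemma gives an infinite chain.

The third property implies that $z_l\le z_{l+1}$.
The second implies that $z_l-2^l\nu^*=\sum_{i\ge0}2^{-i}(z_{l+i}-z_{l+i+1}/2)$.
Hence
\begin{equation}\label{checkpoint}
\|G(z_l-2^l\nu^*)\|_\infty\le\min(\tn G\tn,2E_0).
\end{equation}

Our sequence consists of the single point of $z_0$, followed by listings of $z_1-z_0$, $z_2-z_1$, and so on.
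Then \eqref{checkpoint} proves the theorem when $n$ is a power of $2$, including $n=1$.
Fix $l$, and let $\mu=z_{l+1}-z_l$, so that $\|\mu\|_1=2^l$.
Let $\zeta_k$ be the counting vectors of a listing of $\mu$.
For $n=2^l+k$, $0\le k\le2^l$, and $\theta=k/2^l$, we have
$$
z_l+\zeta_k-n\nu^*=(1-\theta)(z_l-2^l\nu^*)+\theta(z_{l+1}-2^{l+1}\nu^*)+(\zeta_k-\theta\mu).
$$
We choose a listing which minimizes $R=\max_k\|G(\zeta_k-k2^{-l}\mu)\|_\infty$.
Then
\begin{equation}\label{between}
\Delta_n\le\min(\tn G\tn,2E_0)+R,\qquad2^l\le n\le2^{l+1}.
\end{equation}
The first $2^l$ terms of the sequence in \eqref{tij}, with $\pi=2^{-l}\mu$, form a listing of $\mu$.
So $R\le\tn G\tn$, and $\Delta_n/n\le2\tn G\tn/n\le3\tn G\tn/(n+1)$ for $n\ge2$.
This is the first bound in \eqref{mainest}.

\emph{Step 2: groups.}
By \eqref{chain},
$$
\|\mu-2^l\nu^*\|_\infty\le\|z_{l+1}/2-2^l\nu^*\|_\infty+\|z_{l+1}/2-z_l\|_\infty\le1.
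$$
Let $U_x$ be as in Definition~\ref{rhodef}.
If $y,y'\in U_x$ and $\mu(y')\ge1$, then
$$
\mu(y)\le\rho^2\,2^l\nu^*(y')+1\le\rho^2(\mu(y')+1)+1\le3\rho^2\mu(y'),
$$
and also $\mu(y)\le2^l\mu(y')$.
Let $r$ be the power of $2$ with $r/2\le\min(2^l,3\rho^2)<r$, and let
$$
Y_i=\{y:r^i\le\mu(y)<r^{i+1}\},\qquad i=0,1,\dots.
$$
The preceding inequalities show that each $U_x$ meets at most two of the sets $Y_i$.
We discard the empty sets, and let $\mu_i$ be the restriction of $\mu$ to $Y_i$.

\emph{Step 3: interleaving.}
List each $\mu_i$ by Lemma~\ref{ordering}, with $b=r^i$, and let $E=c\sqrt{\log(2\lambda r)}$ be the bound in that lemma.
Apply \eqref{tij} to the indices $i$ with $\pi(i)=2^{-l}\|\mu_i\|_1$.
Each time $i$ occurs among the first $2^l$ terms, take the next term from the listing of $\mu_i$.
This gives a listing of $\mu$.
Among its first $k=2^l\theta$ terms, the number $k_i$ of those in $Y_i$ satisfies $|k_i-\theta\|\mu_i\|_1|<1$.

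Let $v_i$ be the restriction of $\zeta_k-\theta\mu$ to $Y_i$.
It is the sum of a vector $d_{k_i}$ from Lemma~\ref{ordering} and the vector $(k_i-\theta\|\mu_i\|_1)\mu_i/\|\mu_i\|_1$, whose $\ell^1$ norm is less than $1$.
Since $|G(x,y)|\le\gamma$,
$$
\|Gv_i\|_\infty\le\gamma(E+1),\qquad\|v_i\|_\infty\le E+1.
$$
Given $x$, we use the first estimate for the groups which meet $U_x$, and the second for the others.
By \eqref{rho},
$$
\Bigl|\sum_i(Gv_i)(x)\Bigr|\le2\gamma(E+1)+(E+1)\sum_{y\notin U_x}|G(x,y)|\le3\gamma(E+1).
$$
Thus $R\le3\gamma(E+1)$.
For $n\ge2^l$, we have $r\le6\min(n,\rho)^2$.
So \eqref{between} gives the second bound in \eqref{mainest}.
\end{proof}

The last proof adapts the classical simplex example for the Steinitz problem (see \cite[Section~1]{OAI}).
\medskip

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $d\ge2$ be even, and $\mathbf 1=(1,\dots,1)\in\RR^d$.
We attach a vector $u_x\in\RR^d$ to each vertex $x$.
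For each $i=1,\dots,d$, there are $4^d$ \emph{ordinary} vertices with $u_x=e_i-\mathbf 1/d$.
For each $\epsilon\in\{-1,1\}^d$, there is one \emph{test} vertex, denoted by $\epsilon$, with $u_\epsilon=\epsilon/\sqrt d$.
Thus $N=d\,4^d+2^d$, $\|u_x\|_2\le1$, and $\sum_xu_x=0$.
Let
$$
G(x,y)=1+\langle u_x,u_y\rangle+\delta_{x,y}.
$$
This matrix is non-negative and positive definite, and $M(G)=3$.
All its row sums equal $N+1$, so the equilibrium measure is uniform, and $\tn G\tn=N+1\le8^d$.

Consider any sequence.
Let $z_n$ be the counting vector of its first $n$ terms, and $w_n=\sum_{k<n}u_{a_k}$.
Then $\Delta_n=\max_x|E_n(x)|$, where
$$
E_n(x)=\langle u_x,w_n\rangle+z_n(x)-n/N.
$$
Suppose that $\Delta_n<\sqrt d/4$ for $n_0\le n\le n_0+N$.
Since
$$
E_n(\epsilon)+E_n(-\epsilon)=z_n(\epsilon)+z_n(-\epsilon)-2n/N,
$$
each pair $\pm\epsilon$ is visited fewer than $2+\sqrt d$ times during these $N$ steps.
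So there are fewer than $2^{d-1}(2+\sqrt d)<4^d$ visits to test vertices in all.
The $N$ steps contain $2\cdot4^d$ disjoint runs of length $d/2$, and hence one of the runs consists of ordinary vertices only.

Over this run, $w_n$ changes by a vector $v\in\mathbb Z^d-\mathbf 1/2$, so that $\|v\|_1\ge d/2$.
For $\epsilon=-\operatorname{sign}v$, the quantity $E_n(\epsilon)$ decreases by at least $\|v\|_1/\sqrt d\ge\sqrt d/2$.
This contradicts our supposition.
Since $n_0$ was arbitrary,
$$
\limsup_{n\to\infty}\Delta_n\ge\frac{\sqrt d}4\ge\frac14\sqrt{\frac{\log\tn G\tn}{\log8}}\ge\frac16\sqrt{\log\tn G\tn}.
$$
\end{proof}

\end{document}
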